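# The Price of Weak Conditionally Invariant Components in Domain Adaptation: Lower Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionally invariant component (CIC) is a feature whose law given the label is the same in every domain. Wu, Chen, Ha and Yu (2025) use CICs in place of missing target labels, both to detect failed classifiers and, through their algorithm JointDIP, to exclude label flipping. The JointDIP guarantee allows arbitrarily weak CICs, but it is a population statement and requires all domains to share one noise law. We determine how far it can be extended. First, for a linear CIC with Gaussian noise, it survives arbitrary changes in the rest of the noise law, whereas its stated extension to nonlinear CICs is false. Second, when the noise law may change, a CIC with class separation $\Delta$ needs $\exp((\kappa_*+o(1))/\Delta^2)$ unlabeled target samples. We compute $\kappa_*$ exactly for affinely independent class means; for two balanced classes it is $\pi^2$. Below this threshold every algorithm can be held near chance on linearly separable targets, and above it the oracle risk is attainable. Finally, we find up to constant factors the number of samples needed to detect the flip of a thresholded linear feature. It is of order $\Delta^{-2}$ when the feature's accuracy exceeds $3/4$, and $e^{\pi^2/\Delta^2}$ otherwise.

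## 1 Introduction

In domain adaptation (DA), a classifier is built from labeled source data and unlabeled target data, and is judged on the target. The most predictive source features are often those whose relation to the label changes across domains. Matching feature distributions does not remove this danger, because a feature can keep its marginal law while exchanging the classes (Johansson et al., 2019; Zhao et al., 2019). This is called label flipping.

Conditionally invariant components (Gong et al., 2016; Heinze-Deml and Meinshausen, 2021) cannot flip, but they may predict poorly. Wu et al. (2025) proposed using them to supervise stronger, less reliable features. They bound the target risk of any classifier through its disagreement with a CIC-based classifier, and they introduce JointDIP, which matches features jointly with a CIC. Under an additive-noise model, they prove that a linear CIC with distinct class means, however close, prevents JointDIP from flipping labels.

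This suggests that a CIC barely better than chance is enough. However, the theorem gives no sample size, and it assumes that the whole noise vector has the same law in every domain, including the coordinates that are allowed to shift. The disagreement bound needs no such assumption, but it becomes uninformative for weak CICs. Wu et al. ask whether structural assumptions can tighten it. We answer this question for additive noise, and quantify what a weak CIC can certify.

### 1.1 Our contributions

First, we delimit the population guarantee. If the CIC is linear with Gaussian noise, the common noise law is unnecessary (Theorem 1). If the CIC is nonlinear, the guarantee fails even in the original model (Theorem 2). This is a counterexample to part (c) of the JointDIP theorem of Wu et al., and we find the range of accuracies in which such examples exist.

Second, our main result gives the finite-sample cost of dropping the common noise law (Theorem 3). The worst-case target risk has an all-or-nothing transition at $\log n=\kappa_*/\Delta^2$. The constant $\kappa_*$ is determined by the complex zeros of the moment generating function of the CIC's class means. The lower bound holds for all algorithms, even when the target is known to equal one of the sources.

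Lastly, we determine the sample complexity of detecting a single flip (Theorem 4). With a CIC of accuracy about 60%, a feature of accuracy 80% can be checked with 2,000 target samples. A feature of accuracy 75% can require more than $10^{16}$.

Section 2 gives the setup and related work. Sections 3–5 present the three contributions, and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Background and problem setup

### 2.1 Domain adaptation problem setup

There are source distributions $\mathcal P^{(1)},\dots,\mathcal P^{(M)}$ and a target distribution $\mathcal P^{(\mathfrak T)}$ of a pair $(X,Y)$. In every domain, $Y$ takes the values $1,\dots,L$ with the same probabilities $p_j>0$, where $L\ge2$. We write $\mathcal R^{(m)}$ and $\mathcal R^{(\mathfrak T)}$ for the 0–1 risks. An algorithm knows the source distributions exactly and observes $n$ independent target covariates. A map $\phi$ is *conditionally invariant* if the law of $\phi(X)$ given $Y$ is the same in every domain.

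**Definition 1 (Anticausal model with a Gaussian CIC).** Fix distinct $b_1,\dots,b_L\in\mathbb R^r$ and $\Delta>0$. In each domain, $X=(W,Z)\in\mathbb R^d\times\mathbb R^r$ satisfies
$$W=a_Y+\eta,\qquad Z=\Delta b_Y+\xi,\qquad (\eta,\xi)\perp Y,\qquad \xi\sim\mathcal N(0,I_r),\qquad \mathbb E|\eta|^2<\infty .$$
The vectors $a_j$ and the joint law of $(\eta,\xi)$ may depend on the domain.

Thus $Z$ is a CIC, and $\Delta$ measures its strength. In an additive-noise model, any linear CIC with nondegenerate Gaussian noise takes this form after a change of coordinates. The *general anticausal model* of Wu et al. is $X=f(Y)+\epsilon$ with $\epsilon\perp Y$, where $f$ depends on the domain and the law of $\epsilon$ does not.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian density, and $\mathsf N$ for the univariate Gaussian distribution function. For complex vectors, $s\cdot z=\sum_l s_lz_l$, without conjugation. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Binary labels are written $\pm1$, and $\operatorname{sign}(0)=-1$.

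### 2.2 Two baseline uses of CICs

**Risk detection** (Wu et al., 2025, Section 4.1). Let $h_{\rm inv}$ be a conditionally invariant classifier. Let $D^{(1)}$ and $D^{(\mathfrak T)}$ be the probabilities that a classifier $h$ disagrees with it in the source and the target. Then
$$\big|\mathcal R^{(\mathfrak T)}(h)-\mathcal R^{(1)}(h)-(D^{(\mathfrak T)}-D^{(1)})\big|\le 2\mathcal R^{(1)}(h_{\rm inv}).\tag{1}$$

**Population JointDIP** (Wu et al., 2025, Section 4.2). Given a conditionally invariant $\phi_{\rm inv}$, minimize $\mathcal R^{(1)}(g\circ\phi)$ over $g\in\mathcal G$ and affine $\phi$, subject to
$$\mathcal P^{(1)}_{(\phi,\phi_{\rm inv})(X)}=\mathcal P^{(\mathfrak T)}_{(\phi,\phi_{\rm inv})(X)}.\tag{2}$$
The JointDIP theorem, in their Section 4.2.1, concerns the general anticausal model with uniform labels. Its part (b) states that the solution $\phi$ is conditionally invariant if $\phi_{\rm inv}$ is linear with distinct class means. Its part (c) asserts the same for nonlinear $\phi_{\rm inv}$ under a rank condition, which for two classes again means distinct class means.

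### 2.3 Related work

**Invariant features as supervision.** Apart from Wu et al., the closest work is Eastwood et al. (2023). They recover the target Bayes classifier from any informative stable feature, provided it is independent of the unstable features given the label. Conditional independence also underlies co-training (Blum and Mitchell, 1998) and unsupervised risk estimation (Steinhardt and Liang, 2016). In Definition 1 it would mean $\eta\perp\xi$. Both this assumption and a common noise law fix the dependence between $\eta$ and $\xi$ in the target. We leave that dependence unknown.

**Lower bounds in DA.** Ben-David and Urner (2012) prove sample-size lower bounds under covariate shift, driven by the size or dimension of the domain. Ours hold in fixed dimension. Ha and Chen (2025) and Kostin et al. (2026) give matching finite-sample bounds for causal DA in linear regression, where some target labels are available.

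**Mixtures and Gaussian factors.** That convolution factors can be exchanged is a known obstacle to identifying location mixtures (Hunter et al., 2007). Zeros of entire transforms have been used to separate factors in blind deconvolution (Lane and Bates, 1987; Gassiat et al., 2022). We use both ideas. By Cramér's theorem, a Gaussian law has no nondegenerate discrete factor. Sapogov's stability estimate for that theorem has order $(\log(1/\varepsilon))^{-1/2}$, and Maloshevskii (1968) showed this order to be unimprovable; see Bobkov et al. (2016). The scale $e^{-c/\Delta^2}$ is therefore familiar. To our knowledge, the exact Hellinger exponent for a prescribed factor, and its consequences for DA, are new.

## 3 The population guarantee of JointDIP

**Theorem 1.** *Suppose that the source and the target follow Definition 1, and let $\phi_{\rm inv}(X)=Z$. Every affine $\phi$ satisfying (2) is conditionally invariant across these two domains. In particular, population JointDIP has equal source and target risks.*

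The proof is in Appendix A.1. Some condition on the CIC noise is needed. Let $Y,S$ be independent uniform signs, let $G$ be an independent Gaussian, and compare
$$X=(Y+S,\;Y-S+G)\qquad\text{with}\qquad X=(-Y-S,\;Y-S+G).\tag{3}$$
The second coordinate is a CIC and the first is flipped. Yet the substitution $(Y,S)\mapsto(-S,-Y)$ shows that the two covariate laws coincide. We call $-S$ a *decoy*: it is independent of the label, but the CIC depends on it exactly as it depends on the label.

The next result shows that linearity of the CIC is needed even under a common Gaussian noise law.

**Theorem 2.** *Let $\alpha,\beta\in(1/2,1)$. Consider uniform binary labels, scalar affine features, and any $\mathcal G$ containing the sign function.*

*(a) If $\alpha+\beta<3/2$, there are a source and a target in the general anticausal model, with noise $\mathcal N(0,I_3)$, and a conditionally invariant classifier $\phi_{\rm inv}$ of accuracy $\beta$, such that every population JointDIP solution has source accuracy $\alpha$ and target accuracy $1-\alpha$.*

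*(b) If $\alpha+\beta>3/2$ and $\phi_{\rm inv}$ is a conditionally invariant classifier of accuracy $\beta$, then no classifier satisfying (2) has this pair of accuracies, under any model.*

The proof is in Appendix A.2. The CIC in (a) has class means $\pm(2\beta-1)$, so it meets the rank condition of Wu et al., and their part (c) does not hold as stated. Their argument takes the joint law of $(\epsilon,\phi_{\rm inv}(X))$ given $Y$ to be the same in both domains, whereas the hypotheses give this only for its two marginals. Their part (b) is unaffected.

## 4 An all-or-nothing threshold for the target risk

Gaussian noise cannot contain an exact decoy, but it can contain a very accurate approximate one. To measure how accurate, define for $s=\lambda+i\omega\in\mathbb C^r$
$$F(s)=\sum_{j=1}^Lp_je^{s\cdot b_j},\qquad \mathcal E(s)=|\lambda|^2+|\omega|^2-\tfrac12(|\lambda|-|\omega|)_+^2,\qquad \kappa_*=\min_{F(s)=0}\mathcal E(s).$$
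On a generic complex line, $F$ is a sum of at least two distinct exponentials, so it has zeros by Hadamard's factorization theorem. Since $F(0)=1$ and $\mathcal E(s)\ge|s|^2/2$, the minimum is attained and positive.

Let $\mathfrak P_\Delta$ be the set of laws in Definition 1 with $W\in[-1,1]^d$ almost surely. Let $\mathcal H_\Lambda$ be the set of $\Lambda$-Lipschitz maps from $\mathbb R^{d+r}$ to the probability simplex, regarded as randomized classifiers. The *oracle risk* is $\inf_{h\in\mathcal H_\Lambda}\mathcal R^{(\mathfrak T)}(h)$.

**Theorem 3.** *Fix $(p_j)$, $(b_j)$, $d$, $\Lambda\ge1$ and $\kappa>0$. Let $n=\lceil e^{\kappa/\Delta^2}\rceil$ and $\Delta\to0$.*

*(a) Suppose $\kappa<\kappa_*$, $M\ge2$ and $d\ge ML$. There are sources $\mathcal P^{(1)},\dots,\mathcal P^{(M)}\in\mathfrak P_\Delta$, each linearly separable and with oracle risk zero, such that every algorithm satisfies*
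$$\max_{\mathcal P^{(\mathfrak T)}\in\{\mathcal P^{(1)},\dots,\mathcal P^{(M)}\}}\mathbb E\,\mathcal R^{(\mathfrak T)}(\widehat h)\ \ge\ 1-\max_jp_j-\frac1{\sqrt M}-o(1).$$

*(b) Suppose $\kappa>\kappa_*$ and $b_1,\dots,b_L$ are affinely independent. There is an algorithm with*
$$\sup_{\mathcal P^{(\mathfrak T)}\in\mathfrak P_\Delta}\Big\{\mathbb E\,\mathcal R^{(\mathfrak T)}(\widehat h)-\inf_{h\in\mathcal H_\Lambda}\mathcal R^{(\mathfrak T)}(h)\Big\}\to0 .$$
*It also estimates $\mathcal R^{(\mathfrak T)}(h)$ consistently, uniformly over $h\in\mathcal H_\Lambda$ and over $\mathfrak P_\Delta$.*

The proof is in Appendix B. For (a), we hide $M-1$ decoys in the Gaussian noise by an approximate deconvolution along a complex cone. For (b), we correlate $W$ with a truncated version of $e^{s\cdot Z/\Delta}$, where $F(s)=0$. This cancels the unknown noise.

The quantity $1-\max_jp_j$ is the risk of the best constant guess, so for large $M$ the transition goes from nearly trivial performance to the oracle. Part (a) also bounds the cost of selecting the right source domain, another problem raised by Wu et al.

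Affine independence always holds for two classes, and it is generic when $r\ge L-1$. For two classes with $r=1$, $|b_1-b_2|=1$ and $\ell=|\log(p_1/p_2)|$, the zeros of $F$ have real part of modulus $\ell$ and imaginary part an odd multiple of $\pi$. Hence
$$\kappa_*=\begin{cases}\pi^2+\ell^2,&\ell\le\pi,\\ (\pi+\ell)^2/2,&\ell\ge\pi.\end{cases}$$

## 5 Detecting a flipped feature

We now give nonasymptotic bounds in two dimensions. Let $Y$ be a uniform sign, and in Definition 1 take
$$W=\sigma Y+\eta,\qquad Z=\tfrac\Delta2Y+\xi,\qquad \sigma\in\{-1,1\}.\tag{4}$$
The CIC has accuracy $\mathsf N(\Delta/2)$. Assume that
$$\mathbb E\eta^2\le3,\qquad \mathbb P(-1<\eta\le1)\ge2\alpha-1.\tag{5}$$
The second condition says exactly that $\operatorname{sign}(W)$ has accuracy at least $\alpha$ when $\sigma=1$, and at most $1-\alpha$ when $\sigma=-1$. Let $n_*(\alpha,\Delta)$ be the least $n$ for which some test recovers $\sigma$ from the covariates with error probability at most $1/4$, under every law satisfying (4) and (5).

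**Theorem 4.** *Uniformly over $\alpha\in(1/2,1]$ and $\Delta\in(0,1]$, up to absolute constants,*
$$n_*(\alpha,\Delta)\asymp\frac1{e^{-\pi^2/\Delta^2}+\Delta^2(4\alpha-3)_+^2}.$$
*More explicitly, $\frac19e^{\pi^2/\Delta^2}\le n_*\le\lceil16e^{\pi^2/\Delta^2}\rceil$ for $\alpha\le3/4$, and $n_*\le\lceil20\Delta^{-2}(4\alpha-3)^{-2}\rceil$ for $\alpha>3/4$. The lower bounds hold for two known candidate targets with the same marginal laws of $\eta$ and of $\xi$.*

The proof is in Appendix C.2. The following table evaluates these bounds.

| $\Delta$ | CIC accuracy | Sufficient for $\alpha=0.80$ | Necessary for $\alpha=0.75$ |
|---|---|---|---|
| 1 | 69.1% | 500 | $2.1\times10^3$ |
| 0.75 | 64.6% | 889 | $4.6\times10^6$ |
| 0.5 | 59.9% | 2,000 | $1.5\times10^{16}$ |

For comparison, $\mathbb E[WZ]=\sigma\Delta/2+\mathbb E[\eta\xi]$. The last term is known under the assumptions of Wu et al. or of Eastwood et al., so for bounded $\eta$ those assumptions give a test with $O(\Delta^{-2})$ samples. The exponential cost comes from the unknown dependence between the two noises.

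The threshold $3/4$ is specific to thresholded linear features. For general classifiers, even an almost complete reversal can be hidden.

**Proposition 5.** *There is an absolute constant $C$ with the following property. For each $\Delta\le1$, there are a source of the form (4), with $\sigma=1$ and $\eta\in\{\pm1,\pm3\}$, and a classifier $h(W)$ with source accuracy at least $1-C\Delta$. In the domain obtained by replacing $W$ with $-W$, its accuracy is at most $C\Delta$. Distinguishing the two domains with error probability at most $1/4$ requires at least $\frac1{17}e^{\pi^2/\Delta^2}$ unlabeled samples.*

The proof is in Appendix C.3. Together with Theorem 3(b), this answers the question about (1) for Definition 1. Above the exponential threshold, the slack in (1) can be made to vanish for Lipschitz classifiers. Below it, no procedure can in general separate risk $O(\Delta)$ from risk $1-O(\Delta)$.

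## 6 Discussion

A weak Gaussian CIC prevents label flipping at the population level without a common noise law or conditional independence. Those assumptions matter for the sample size, which can be exponential in $\Delta^{-2}$ without them.

Several questions remain. Theorem 3 identifies $\log n$ only to leading order and in fixed dimension, and we make no claim that its algorithm is computationally efficient. For affinely dependent class means we prove only the lower bound. Our upper bounds also treat the CIC's class-conditional laws and the target label probabilities as known. It would be useful to determine how accurately these must be estimated.

## Appendix A. Proofs for Section 3

We use three standard facts throughout the appendices.

- **(F1)** $H$ is a metric, $H^2$ is jointly convex, and $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,H(P,Q)$ (Tsybakov, 2009, Chapter 2). A test with both errors at most $1/4$ therefore needs $n\ge1/(4H^2)$.
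- **(F2)** For $\xi\sim\mathcal N(0,I_r)$ and $t\ge1$, we have $\mathbb P(|\xi|>t)\le C_rt^re^{-t^2/2}$ and $\mathbb P(|\xi+v|\le t)\le e^{-(|v|-t)_+^2/2}$.
- **(F3)** Given vectors $u_j$, the law of $u_Y+\epsilon$ with $\epsilon\perp Y$ determines the law of $\epsilon$. Indeed, the analytic function $\sum_jp_je^{it\cdot u_j}$ is nonzero on a dense set, and characteristic functions are continuous.

### A.1 Proof of Theorem 1

Choose a unit vector $v$ for which the numbers $\mu_j=\Delta v\cdot b_j$ are distinct, and put $m(t)=\sum_jp_je^{t\mu_j}$. Write one coordinate of $\phi(X)$ as $U=u_Y+\epsilon$, where $\mathbb E\epsilon=0$ and $(\epsilon,\xi)\perp Y$. For $t\in\mathbb C$,
$$\mathbb E[Ue^{tv\cdot Z}]=e^{t^2/2}\sum_jp_ju_je^{t\mu_j}+m(t)\,\mathbb E[\epsilon e^{tv\cdot\xi}].$$
By (2), the left side is the same in both domains. With primes denoting target quantities,
$$\sum_jp_j(u_j-u_j')e^{t\mu_j}=m(t)G(t),\qquad G(t)=e^{-t^2/2}\big(\mathbb E[\epsilon'e^{tv\cdot\xi'}]-\mathbb E[\epsilon e^{tv\cdot\xi}]\big).$$
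The function $G$ is entire, and Cauchy–Schwarz gives $|G(t)|\le Ce^{2|t|^2}$.

For $T$ large and $|\operatorname{Re}t|\ge T$, one extreme term dominates $m(t)$, so $G$ is bounded there. By the Phragmén–Lindelöf theorem, a holomorphic function on a strip that is bounded on the edges and is $O(e^{C|t|^2})$ inside is bounded. Hence $G$ is constant by Liouville's theorem. Since $G(0)=0$, linear independence of exponentials gives $u_j=u_j'$ for all $j$.

This holds for every coordinate of $\phi(X)$. By (F3), the noise vector of $\phi(X)$ also has the same law in both domains. ∎

### A.2 Proof of Theorem 2

**Part (a).** Put $a=\mathsf N^{-1}(\alpha)$ and $\tau=(\beta-\frac12)/(1-\alpha)\in(0,1)$. For $D>0$, let
$$f^{(1)}(y)=(ay,\,Dy,\,0),\qquad f^{(\mathfrak T)}(y)=(-ay,\,4D-Dy,\,0).$$
Index the four pairs (domain, label) by $i$. For pair $i$, let $y_i$ be the label, $\gamma_i$ the density of $X_1$, and $\mu_i\in\{-D,D,3D,5D\}$ the mean of $X_2$. The intervals $I_l=(\mu_l-D,\mu_l+D)$ are disjoint. The matrix $Q_{il}=\mathbb P(X_2\in I_l\mid i)$ tends to the identity as $D\to\infty$. Fix $D$ so that $\tau\|Q^{-1}\|_{\infty\to\infty}\le1$.

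Let $m(w)=\min\{\gamma(w-a),\gamma(w+a)\}$, whose integral is $2(1-\alpha)$. Define
$$k_i(w)=\frac{\tau y_im(w)}{\gamma_i(w)},\qquad K(x_1,x_2)=\sum_l\big(Q^{-1}k(x_1)\big)_l\mathbf 1\{x_2\in I_l\},$$
$$\phi_{\rm inv}(x)=\operatorname{sign}\big(K(x_1,x_2)+1-2\mathsf N(x_3)\big).$$
Since $|k_i|\le\tau$, we have $|K|\le1$. The variable $2\mathsf N(X_3)-1$ is uniform on $(-1,1)$ and independent of $(X_1,X_2,Y)$. Therefore
$$\mathbb E[\phi_{\rm inv}(X)\mid X_1=w,\ i]=(QQ^{-1}k(w))_i=k_i(w).$$

This has two consequences. First, $\mathbb E[\phi_{\rm inv}\mid i]=2\tau(1-\alpha)y_i=(2\beta-1)y_i$. As $\phi_{\rm inv}$ is binary, it is conditionally invariant with accuracy $\beta$. Second, within each domain the two functions $k_i\gamma_i=\pm\tau m$ cancel. So in both domains $\phi_{\rm inv}(X)$ is a uniform sign independent of $X_1$. The marginal law of $X_1$ is also common, and thus $\phi(x)=x_1$ satisfies (2).

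The two domains have means $0$ and $(0,4D,0)$, so every feasible affine feature ignores $x_2$. Among functions of $(x_1,x_3)$, the source Bayes classifier is $\operatorname{sign}(x_1)$, uniquely up to Lebesgue null sets. It is feasible, so every JointDIP solution equals it almost everywhere. Its accuracies are $\alpha$ and $1-\alpha$.

**Part (b).** Under (2), $D^{(\mathfrak T)}=D^{(1)}$. Then (1) gives $2\alpha-1\le2(1-\beta)$. ∎

## Appendix B. Proofs for Section 4

In this appendix, the constants $c,C>0$ and those in $O(\cdot)$ depend on neither $\Delta$ nor $z$, and $\Delta$ is sufficiently small.

### B.1 Hiding a discrete factor in Gaussian noise

**Lemma 6.** *Let $(\pi_k)$ be a finite vector of positive probabilities, let $c_k\in\mathbb R^r$, and let $0<\kappa_0<\kappa_1$. Suppose that $A(s)=\sum_k\pi_ke^{s\cdot c_k}$ has no zero in $\Omega=\{\mathcal E\le\kappa_1\}$. Put*
$$\mathcal B=\{z:|z|\le\sqrt{2\kappa_0}/\Delta\},\qquad \varepsilon(z)=\Delta^{-r}\exp\Big(-\frac{\kappa_1}{2\Delta^2}-\frac{|z|^2}4\Big).$$
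*There are functions $\nu_k\ge0$ and $\zeta$ such that $\sum_k\nu_k=\gamma$ on $\mathbb R^r$, $\int\nu_k\to\pi_k$ as $\Delta\to0$, and*
$$\nu_k(z)\ge c\gamma(z),\qquad |\nu_k(z)-\pi_k\zeta(z-\Delta c_k)|\le C\varepsilon(z)\qquad(z\in\mathcal B).$$

*Proof.* We use the Cauchy–Poincaré theorem (Shabat, 1992): if $g$ is holomorphic near an $(r+1)$-chain in $\mathbb C^r$, the integral of $g\,ds_1\wedge\dots\wedge ds_r$ over the boundary of that chain is zero.

**Step 1: the contour.** The set $\Omega$ is compact and convex. Indeed, $s\in\Omega$ exactly when $(|\lambda|,|\omega|)$ lies in the convex hull of the disc of radius $\sqrt{\kappa_1}$ and the points $(\pm\sqrt{2\kappa_1},0)$, and this hull is symmetric in both axes. Hence $1/A$ is bounded and Lipschitz on $\Omega$.

Fix $\kappa'\in(\kappa_0,\kappa_1)$ and let $\mathcal B'=\{|z|\le\sqrt{2\kappa'}/\Delta\}$. Then $\varepsilon/\gamma\to0$ uniformly on $\mathcal B'$. For $z\in\mathcal B'$, put
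$$\rho=\sqrt{\kappa_1/\Delta^2-|z|^2/4},\qquad \theta=1-\frac{|z|^2}{4\rho^2}\ \ge\ 1-\frac{\kappa'}{2\kappa_1-\kappa'}>0.$$
Let $\Gamma_z$ be the cone parametrized by
$$s(y)=z+iy-\frac{|y|}{2\rho}z,\qquad y\in\mathbb R^r,\quad |y|\le\rho .$$
Its apex is $z$ and its rim is $\{z/2+iy:|y|=\rho\}$. After multiplication by $\Delta$, both lie in $\Omega$. By convexity, $\Delta\Gamma_z\subset\Omega$. The Jacobian of the parametrization is $i^r(1+iz\cdot y/(2\rho|y|))$, which has modulus at most $\sqrt2$.

Let $G_z(s)=(2\pi i)^{-r}e^{s\cdot s/2-s\cdot z}$. Then
$$|G_z(s(y))|=(2\pi)^{-r}e^{-|z|^2/2-\theta|y|^2/2}.\tag{6}$$
Since $\theta\rho^2=\kappa_1/\Delta^2-|z|^2/2$, this equals $(2\pi)^{-r}\Delta^r\varepsilon(z)$ on the rim.

The integral of $G_z$ over $z+i\mathbb R^r$ is $\gamma(z)$. Deform this plane into the infinite cone $s(\mathbb R^r)$, by multiplying the last term of $s(y)$ by a parameter in $[0,1]$. The Gaussian decay is uniform along the deformation, so the integral is unchanged. Discarding $|y|>\rho$ and using (6) and (F2) gives
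$$\int_{\Gamma_z}G_z(s)\,ds=\gamma(z)+O(\varepsilon(z)).\tag{7}$$

**Step 2: positivity.** For $z\in\mathcal B'$, define
$$\zeta(z)=\operatorname{Re}\int_{\Gamma_z}\frac{G_z(s)}{A(\Delta s)}\,ds .$$
On the cone, $|1/A(\Delta s(y))-1/A(\Delta z)|\le C\Delta|y|$. By (6) and (7),
$$\zeta(z)=\gamma(z)\big(1/A(\Delta z)+o(1)\big)\quad\text{uniformly on }\mathcal B'.\tag{8}$$
The number $A(\Delta z)$ is positive and bounded, so $\zeta\ge c\gamma$ on $\mathcal B'$.

**Step 3: reconvolution.** For $z\in\mathcal B$, the point $z_k=z-\Delta c_k$ lies in $\mathcal B'$, and $G_{z_k}(s)=G_z(s)e^{\Delta s\cdot c_k}$. Deform $\Gamma_{z_k}$ into $\Gamma_z$ through the cones $\Gamma_{z'}$ with $z'\in[z_k,z]$. All of them lie in $\Omega/\Delta$. The integral defining $\zeta(z_k)$ changes only by an integral over the surface swept out by the rims.

Since $|\nabla_z\rho|\le1/2$, that surface has $r$-dimensional volume $O(\Delta^{2-r})$. On it, $|s|,|z'|=O(1/\Delta)$ and $|z'-z|=O(\Delta)$, so (6) bounds the integrand by $C\Delta^r\varepsilon(z)$. The change is therefore $O(\varepsilon(z))$. Summing over $k$ cancels the denominator, and (7) yields
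$$f(z):=\sum_k\pi_k\zeta(z-\Delta c_k)=\gamma(z)+O(\varepsilon(z))\qquad(z\in\mathcal B).\tag{9}$$

**Step 4: an exactly Gaussian marginal.** Set $\nu_k(z)=\pi_k[\zeta(z-\Delta c_k)+\gamma(z)-f(z)]$ on $\mathcal B$, and $\nu_k=\pi_k\gamma$ elsewhere. These functions sum to $\gamma$. On $\mathcal B$, a shift of size $O(\Delta)$ changes $\gamma$ and $\varepsilon$ by bounded factors, so (8) and (9) give both inequalities. They also give $\nu_k\to\pi_k\gamma$ pointwise. Since $0\le\nu_k\le\gamma$, dominated convergence gives $\int\nu_k\to\pi_k$. ∎

### B.2 Proof of Theorem 3(a)

Choose $\kappa<\kappa_0<\kappa_1<\kappa_*$. Apply Lemma 6 with
$$k\in\{1,\dots,L\}^{M-1},\qquad \pi_k=\prod_lp_{k_l},\qquad c_k=\sum_lb_{k_l}.$$
Then $A=F^{M-1}$, which has no zero in $\Omega$.

In domain $m$, generate $(Y_1,\dots,Y_M)$ as follows. The label is $Y=Y_m$. Independently of it, draw the remaining entries together with $\xi$ from the joint density $\nu_k(\xi)$. Put $Z=\Delta b_Y+\xi$. Let $W$ be the concatenation of the one-hot encodings of $Y_1,\dots,Y_M$, padded with zeros.

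This law is in $\mathfrak P_\Delta$, with block $m$ as $a_Y$ and the other blocks as $\eta$. The largest coordinate of block $m$ gives the label. Projecting that block onto the simplex is a $1$-Lipschitz classifier of risk zero.

Let $Q_m$ be the law of $(Y_1,\dots,Y_M,Z)$ in domain $m$. Its density at $(\mathbf j,z)$ is $p_{j_m}\nu_{\mathbf j_{-m}}(z-\Delta b_{j_m})$. Let $\mathcal B^-$ be $\mathcal B$ with its radius reduced by $\Delta\max_j|b_j|$. On $\mathcal B^-$, the density is at least $c\gamma(z)$ and equals
$$\Big(\prod_{l=1}^Mp_{j_l}\Big)\,\zeta\Big(z-\Delta\sum_{l=1}^Mb_{j_l}\Big)+O(\varepsilon(z)).$$
The main term does not depend on $m$. By (F2),
$$H^2(Q_m,Q_1)\le C\int_{\mathcal B^-}\frac{\varepsilon^2}{\gamma}+2\mathbb P(Z\notin\mathcal B^-)\le C\Delta^{-3r}e^{-\kappa_0/\Delta^2}.$$
Hence $\mathrm{TV}(Q_m^{\otimes(n+1)},Q_1^{\otimes(n+1)})\to0$, by (F1).

Regard observation $n+1$ as the test point. The expected accuracy of any algorithm, averaged over the $M$ targets, is at most
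$$\mathbb E_{Q_1}\Big[\frac1M\sum_m\mathbf 1\{\widehat h(X)=Y_m\}\Big]+o(1)\le\mathbb E_{Q_1}\max_j\widehat p_j+o(1),$$
where $\widehat p_j$ is the fraction of $Y_1,\dots,Y_M$ equal to $j$. Since $\int\nu_k\to\pi_k$, the law of these variables tends to that of $M$ independent labels. For independent labels,
$$\mathbb E\max_j\widehat p_j\le\max_jp_j+\Big(\sum_j\operatorname{Var}\widehat p_j\Big)^{1/2}\le\max_jp_j+M^{-1/2}.\qquad∎$$

### B.3 Proof of Theorem 3(b)

By shifting $\eta$, assume that $\sum_jp_ja_j=0$. Each $a_j+\eta$ lies in $[-1,1]^d$ almost surely. Hence so does $\eta$, and $a_j\in[-2,2]^d$.

**Step 1: each zero gives a linear equation.** Let $s=\lambda+i\omega$ satisfy $F(s)=0$ and $\mathcal E(s)<\kappa$. Put $\chi(z)=\exp(s\cdot z/\Delta-s\cdot s/(2\Delta^2))$. Since $\mathbb E\chi(\xi)=1$,
$$\mathbb E[W\chi(Z)]=\sum_jp_je^{s\cdot b_j}a_j+F(s)\,\mathbb E[\eta\chi(\xi)]=\sum_jp_je^{s\cdot b_j}a_j.\tag{10}$$
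Estimate this by the sample mean of $W\chi(Z)\mathbf 1\{|Z-\lambda/\Delta|\le R\}$, where $R=(|\omega|+\delta)/\Delta$ and $\delta>0$.

By a Gaussian change of measure and (F2), each coordinate has bias at most
$$e^{|\omega|^2/(2\Delta^2)}\sum_jp_je^{\lambda\cdot b_j}\,\mathbb P(|\xi+\Delta b_j|>R)\le C\Delta^{-r}e^{-\delta^2/(2\Delta^2)}.$$
Likewise, each coordinate of a summand has second moment at most
$$e^{(|\lambda|^2+|\omega|^2)/\Delta^2}\sum_jp_je^{2\lambda\cdot b_j}\,\mathbb P(|\xi+\Delta b_j+\lambda/\Delta|\le R)\le C\exp\frac{|\lambda|^2+|\omega|^2-\frac12(|\lambda|-|\omega|-\delta)_+^2}{\Delta^2}.$$
For a small fixed $\delta$, this is $o(n)$. So (10) is estimated with mean squared error tending to zero, uniformly over $\mathfrak P_\Delta$.

**Step 2: there are enough zeros.** By affine independence,
$$x(s)=\big(p_je^{s\cdot(b_j-b_L)}\big)_{j<L}$$
is an open map from $\mathbb C^r$ to $\mathbb C^{L-1}$. We have $F(s)=0$ exactly when $x(s)$ lies in the hyperplane $\Pi=\{\sum_{j<L}x_j=-p_L\}$. As $\kappa>\kappa_*$, the set $x(\{\mathcal E<\kappa\})\cap\Pi$ is nonempty and relatively open in $\Pi$. Since $0\notin\Pi$, it contains a basis of $\mathbb C^{L-1}$.

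At a zero, (10) equals $e^{s\cdot b_L}\sum_{j<L}x_j(s)(a_j-a_L)$. Thus $L-1$ fixed zeros and the centering condition determine $a$, through a linear system that does not depend on $\Delta$. Solving it and taking real parts gives a uniformly consistent estimator $\widehat a$.

**Step 3: recovering the risks.** Let $\Theta$ consist of the pairs $\vartheta=(a,\nu)$, where $a\in[-2,2]^{dL}$ and $\nu$ is a law of $(\eta,\xi)$ on $[-1,1]^d\times\mathbb R^r$ with $\xi\sim\mathcal N(0,I_r)$. Measure distances between such pairs by the sum of the Euclidean and bounded-Lipschitz metrics. Then $\Theta$ is compact. The map
$$T(a,\nu)=\big(a,\ \mathrm{law}(a_Y+\eta,\ \xi)\big)$$
is continuous, and it is injective by (F3). Its inverse is therefore uniformly continuous. Neither $\Theta$ nor $T$ depends on $\Delta$.

The covariate law is within $\Delta\max_j|b_j|$ of the second component of $T(\vartheta)$. The empirical law $\widehat P_X$ is uniformly consistent for the covariate law, because these laws are uniformly tight and the bounded-Lipschitz unit ball is totally bounded on compact sets. Choose $\widehat\vartheta$ so that $T(\widehat\vartheta)$ is closest to $(\widehat a,\widehat P_X)$ within a finite $\Delta$-net of $T(\Theta)$. Then $\widehat\vartheta$ is uniformly consistent for $\vartheta$.

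Finally, the risk
$$1-\sum_jp_j\int h_j(a_j+\eta,\ \Delta b_j+\xi)\,d\nu$$
is Lipschitz in $\vartheta$, uniformly over $h\in\mathcal H_\Lambda$ and $\Delta$. The plug-in risks are thus uniformly consistent. A classifier minimizing the plug-in risk to within $\Delta$ has vanishing excess risk. ∎

## Appendix C. Proofs for Section 5

Throughout, $b=\Delta/2$ and $q=e^{-\pi^2/(2\Delta^2)}$, and $c,C$ are absolute constants. For $\Delta\le1$ we have $q\le e^{-\pi^2/2}\Delta^2<0.0072\Delta^2$.

### C.1 An explicit binary decoy

**Lemma 7.** *For $\Delta\le1$, there are even functions $\psi$ and $\zeta$ such that $\psi(z+\Delta)=-\psi(z)$, $\|\psi\|_\infty\le2.01q$, and*
$$\zeta(z+b)+\zeta(z-b)=\gamma(z)(1-\psi(z)),\qquad \zeta(z)\ge\tfrac18\gamma(|z|+b),\qquad \|\zeta(\cdot+\Delta)-\zeta\|_1\le C\Delta .$$

*Proof.* Using Poisson summation for the second equality, define
$$\psi(z)=\frac{\sum_{k\in\mathbb Z}(-1)^k\gamma(z+k\Delta)}{\sum_{k\in\mathbb Z}\gamma(z+k\Delta)}=\frac{\sum_{m\text{ odd}}q^{m^2}e^{i\pi mz/\Delta}}{\sum_{m\text{ even}}q^{m^2}e^{i\pi mz/\Delta}}.$$
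The stated properties of $\psi$ follow. The even function $f=\gamma(1-\psi)$ satisfies $\sum_{k\in\mathbb Z}(-1)^kf(z+k\Delta)=0$. Consequently
$$\zeta(z)=\sum_{k\ge0}(-1)^kf(z+b+k\Delta)$$
is even, and telescoping gives $\zeta(z+b)+\zeta(z-b)=f(z)$.

For $z\ge0$, put $x=z+b$ and $t_k=\gamma(x+k\Delta)$. Then
$$\zeta(z)=\frac{t_0}2+\frac12\sum_{k\ge0}(t_{2k}-2t_{2k+1}+t_{2k+2})-\psi(x)\sum_{k\ge0}t_k.\tag{11}$$
The sum of second differences equals $\int_x^\infty\gamma''(u)w(u)\,du$, where $w$ is a sum of disjoint tent functions and $0\le w\le\Delta$. As $\gamma''(u)=(u^2-1)\gamma(u)$, this sum is at least $-\frac23\Delta t_0$.

Also, $\sum_kt_k\le t_0(1+\sqrt{\pi/2}/\Delta)$, so the last term of (11) has modulus at most $\Delta t_0/30$. Hence $\zeta(z)\ge(\frac12-\frac13-\frac1{30})t_0\ge t_0/8$.

Integrating the absolute values of the last two terms of (11) gives $\|\zeta-\frac12\gamma(|\cdot|+b)\|_1\le C\Delta$. This implies the final claim. ∎

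### C.2 Proof of Theorem 4

Put $\theta=(4\alpha-3)_+$.

**Upper bounds.** Since $\sin(\pi Z/\Delta)=Y\cos(\pi\xi/\Delta)$,
$$\mathbb E[W\sin(\pi Z/\Delta)]=\sigma q .$$
This statistic has second moment at most $\mathbb EW^2\le4$. By Chebyshev's inequality, the sign of its sample mean errs with probability at most $1/4$ once $n\ge16/q^2$.

For a second test, let $u=1$ on $(0,2]$ and $u(w+2)=-u(w)$. Then $u(W)=\sigma Yu(\eta+1)$, so
$$\mathbb E[Zu(W)]=\sigma b\,\mathbb Eu(\eta+1),\qquad \mathbb Eu(\eta+1)\ge4\alpha-3,$$
by (5). This statistic has second moment at most $5/4$. If $\theta>0$, then $n\ge20/(\Delta\theta)^2$ suffices.

**Lower bound for $\theta=0$.** Let $(S,\xi)\in\{\pm1\}\times\mathbb R$ be independent of $Y$, with density $\zeta(z+sb)/(1-\psi(z))$ at $(s,z)$. By Lemma 7, $\xi$ is standard Gaussian and $S$ is uniform. Let $P^0_\sigma$ be the law of $(V,Z)$, where $V=\sigma(Y+S)$. Then $W=V-\frac12$ satisfies (4) with $\eta=\sigma S-\frac12$, and (5) holds for $\alpha\le3/4$.

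The densities of $P^0_+$ at $v=2$ and $v=-2$ are
$$\frac{\zeta(z)}{2(1-\psi(z-b))}\qquad\text{and}\qquad\frac{\zeta(z)}{2(1+\psi(z-b))}.$$
The law $P^0_-$ exchanges these two and agrees with $P^0_+$ at $v=0$. For nonnegative $x,y$ with $|x-y|\le t(x+y)$,
$$(\sqrt x-\sqrt y)^2\le(x+y)\big(1-\sqrt{1-t^2}\big).\tag{12}$$
Since $\mathbb P(|V|=2)=1/2$, taking $t=\|\psi\|_\infty$ gives
$$H^2(P^0_+,P^0_-)\le1-\sqrt{1-\|\psi\|_\infty^2}\le2.1q^2.$$
By (F1), $n_*\ge q^{-2}/9$.

**Lower bound for general $\theta$.** Let $Q_\sigma$ be the law of $(\sigma Y+1,\ bY+\xi)$, and put $P_\sigma=(1-\theta)P^0_\sigma+\theta Q_\sigma$. This mixes the noise laws, so $W=V-\frac12$ still satisfies (4). Under both hypotheses, $\eta$ equals $\frac12$ with probability $(1+\theta)/2$ and $-\frac32$ otherwise. Thus (5) holds and the noise marginals agree.

Let $\widetilde P=(1-\theta)P^0_++\theta Q_-$. Convexity gives $H^2(\widetilde P,P_-)\le2.1q^2$. The densities of $P_+$ and $\widetilde P$ differ only at $v\in\{0,2\}$, where the difference has modulus $\frac\theta2|\gamma(z-b)-\gamma(z+b)|$.

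At these two values of $v$, the densities of $Q_+$, $Q_-$ and $P^0_+$ are all at least $c\gamma(|z|+b)$. This is immediate for $Q_\pm$. For $P^0_+$ it follows from Lemma 7, since its density is at least $c\zeta(z)$ at $v=2$ and at least $c[\zeta(z-\Delta)+\zeta(z+\Delta)]$ at $v=0$. Hence
$$H^2(P_+,\widetilde P)\le C\theta^2\int\frac{(\gamma(z-b)-\gamma(z+b))^2}{\min\{\gamma(z-b),\gamma(z+b)\}}\,dz\le2C\theta^2(e^{\Delta^2}-1).$$
The triangle inequality gives $H^2(P_+,P_-)\le C(q^2+\theta^2\Delta^2)$, and (F1) completes the proof. ∎

### C.3 Proof of Proposition 5

Let $m_k(z)=\min_{|j|\le k}\zeta(z+j\Delta)$, and define
$$\zeta_0=\sum_{k\ge1}2^{-k}m_{k-1},\qquad \zeta_1=\sum_{k\ge1}2^{-k}m_k .$$
Then $2\zeta_0-\zeta_1=\zeta$. Since $m_k(z)\le m_{k-1}(z\pm\Delta)$, we also have $\zeta_1(z)\le\zeta_0(z\pm\Delta)$. Put $g_{\pm2}=\zeta_0$, $g_0=-\zeta_1$, and $g_v=0$ for all other $v$. The functions
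$$\nu_s(z)=g_{s-1}(z+b)+g_{s+1}(z-b),\qquad s\in\{\pm1,\pm3\},$$
are therefore nonnegative and sum to $\gamma(1-\psi)$. Give $(\eta,\xi)$ the density $\nu_s(z)/(1-\psi(z))$, so that $\xi$ is standard Gaussian.

Up to a factor between $(1+\|\psi\|_\infty)^{-1}$ and $(1-\|\psi\|_\infty)^{-1}$, the density of $(W,Z)$ at $(v,z)$ is
$$\tfrac12\big[g_{v-2}(z)+g_v(z-\Delta)+g_v(z+\Delta)+g_{v+2}(z)\big].$$
This expression is even in $v$. By (12), the laws of $(W,Z)$ and $(-W,Z)$ satisfy $H^2\le4.2q^2$. Then (F1) gives the sample bound.

Let $h(w)=1$ exactly when $w\in\{-2,4\}$. Whenever $|\eta|=3$, we have $h(W)=Y$ and $h(-W)=-Y$. It remains to bound $\mathbb P(|\eta|=1)$. Telescoping gives $\int(\zeta-m_k)\le2k\|\zeta(\cdot+\Delta)-\zeta\|_1$. By Lemma 7,
$$\mathbb P(|\eta|=1)\le\frac{\int(\zeta-\zeta_1)}{1-\|\psi\|_\infty}\le C\Delta\sum_{k\ge1}k2^{-k}=2C\Delta.\qquad∎$$
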